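# Load Balancing for Every p-norm, With Reassignments: A Short Proof by Auction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Unit-size clients arrive online and never leave, and each must be kept assigned to one of its neighboring servers. Bernstein, Kopelowitz, Pettie, Porat and Stein (ITCS 2017) proved that amortized $O(1)$ reassignments per arrival suffice to keep the load of every server within a factor 8 of its load in an optimal assignment. The assignment is then 8-competitive in all $p$-norms at once.

We give a short, self-contained proof of this theorem, with the factor 3 in place of 8 and with at most 12 amortized reassignments per arrival. The algorithm is a single ascending auction, and its reassignments are bounded by one double count. It uses no doubling, does not track an optimal solution, and calls no earlier online algorithm.

**Keywords and phrases** Online Matching, Recourse, Auction Algorithms, Minimizing the p-norm

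## 1 Introduction

An online algorithm that assigns clients to servers and never changes its mind can be forced to exceed the optimal maximum load by a logarithmic factor [1]. Gupta, Kumar and Stein [9] showed that the factor becomes constant if the algorithm may move an amortized constant number of clients per arrival.

**The p-norm.** The maximum load gives no information about the lighter servers. A finer measure is the $p$-norm $(\sum_s x_s^p)^{1/p}$ of the load vector $x$, which ranges from the total load at $p=1$ to the maximum load at $p=\infty$. Bernstein, Kopelowitz, Pettie, Porat and Stein [4] extended the result of [9] to all of these norms together, by bounding the load of each server separately. The purpose of this paper is to give a simpler proof of their theorem.

### 1.1 Bipartite matching with reassignments

A finite set $S$ of *servers* is given. At each time step one *client* $c$ arrives and reveals a nonempty set $N(c)\subseteq S$ of *neighbors*. We write $C_t$ for the set of the first $t$ clients.

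An *assignment* $A$ of a set of clients maps each of them to one of its neighbors, and $\mathrm{LOAD}_A(s)$ is the number of clients mapped to $s$. A server of load 0 is *idle*. A set of clients is *$k$-feasible* if it has an assignment in which every load is at most $k$.

At the end of step $t$ the algorithm must hold an assignment of $C_t$. Each change of the server of a previously assigned client is a *reassignment*.

▶ **Definition 1.** An assignment of a set of clients is *optimal* if, for some $1<p<\infty$, it minimizes the $p$-norm of the loads among all assignments of that set.

It is known that an optimal assignment minimizes every $p$-norm [10, 4]. We reprove this in Corollary 4.

### 1.2 Our results

▶ **Theorem 2.** *There is a deterministic polynomial-time online algorithm for this problem such that the following hold at every time $t$, where $A$ is the algorithm's assignment of $C_t$.*

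*(a) At most $12t$ reassignments have been made.*

*(b) For every optimal assignment $O$ of $C_t$ and every $s\in S$,*
$$\mathrm{LOAD}_A(s)\le 3\max\{1,\mathrm{LOAD}_O(s)\}.$$

*(c) There is an optimal assignment $\mathrm{OPT}_t$ of $C_t$ such that for every $s\in S$,*
$$\mathrm{LOAD}_A(s)\le 3\cdot\mathrm{LOAD}_{\mathrm{OPT}_t}(s).$$

*In particular, $A$ is 3-competitive in the $p$-norm for all $1\le p\le\infty$ simultaneously.*

The main theorem of [4] (Theorem 3 there) consists of (a) and (c), with $O(t)$ in place of $12t$ and 8 in place of 3. No algorithm can satisfy (c) for *every* optimal assignment, as a single client with two neighbors shows. Part (b) says that idle servers are the only obstruction. Remark 7 treats the variant in which $\mathrm{OPT}_t$ is an optimum maintained in the background, as in [4].

### 1.3 Overview and Techniques

The proof in [4] has three parts.

1. It imports the algorithm of [9] for a capacity known in advance, and extends it to unequal capacities. That algorithm uses shortest augmenting paths, and its analysis shows that distances in the residual graph never decrease and then bounds their sum.
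2. It builds an auxiliary graph in which copies of a server, with doubling capacities, open as the optimal load of the server grows.
3. It shows that this graph stays feasible, by following each client through an evolving optimal assignment.

We keep two ideas from [4]. A client receives a *level* on arrival, which fixes for good the copies of servers that it may use. Also, the clients of level below $k$ should form a $k$-feasible set (compare Claim 14 there).

The rest is replaced. We define levels by greedy feasibility tests, so the feasibility property holds by definition. A static cut argument then shows that a client of level $\ell\ge2$ has only neighbors of optimal load at least $\ell$.

Each server has unit *slots* numbered $2,3,\dots$, and a client of level $\ell$ may use the slots numbered $\ell+1,\dots,3\ell+1$ at its neighbors. This gives the factor 3. A client always takes the cheapest such slot and raises its price by one, so the sum of the prices counts all moves.

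To bound this sum, take for each $k$ an assignment with loads at most $k$ of the clients of level below $k$. Let each client that may use slot number $k$ put weight $1/k$ on that slot of its server in this assignment. Every slot receives weight at most 1, while every client places weight
$$\frac1{\ell+1}+\dots+\frac1{3\ell+1}\ \ge\ \frac{13}{12}.$$
This surplus forces the average price of an occupied slot to be at most 13.

### 1.4 Related work

**Related work on matching with reassignments.** Bernstein, Holm and Rotenberg [3] maintain a $(1+\varepsilon)$-approximation in every $p$-norm with $O(\varepsilon^{-1}\log n)$ reassignments per arrival, for $n$ clients. For feasible capacities $b_s$ known in advance, Krishnaswamy, Li and Suriyanarayana [12] maintain loads at most $\lceil(1+\varepsilon)b_s\rceil$ with amortized $O(1/\varepsilon)$ reassignments. Their result can replace the first part of the proof in [4], but leaves the other two. We know of no earlier proof of the theorem of [4] other than the original one.

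**Related work on the techniques.** The bidding rule is the classical auction of Bertsekas [5] and of Demange, Gale and Sotomayor [7]. Similar counters are used online by Bosek, Leniowski, Sankowski and Zych [6] for matching, and by Khosla and Anand [11] for cuckoo hashing, where the number of moves is also bounded by a sum of labels. Our double count is an elementary form of the duality argument that [12], following [9], applies to residual distances. Harmonic weights appear in the analysis of online machine minimization by Devanur, Makarychev, Panigrahi and Yaroslavtsev [8]; see also Bansal, Kimbrel and Pruhs [2].

The facts in Section 2 are standard; see Harvey, Ladner, Lovász and Tamir [10] and Section 2 of [4]. We include their proofs, so that the proof of Theorem 2 relies on no cited result.

## 2 Optimal Offline Bipartite Matching

▶ **Lemma 3.** *Let $O$ be an optimal assignment and let $k\ge1$ be an integer. There is a set $R\subseteq S$ such that*

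*(i) $\mathrm{LOAD}_O(s)\le k$ for $s\in R$, and $\mathrm{LOAD}_O(s)\ge k$ for $s\notin R$;*

*(ii) every client with a neighbor in $R$ is assigned by $O$ to a server in $R$.*

**Proof.** For each client $c$, draw an arc from $O(c)$ to every other neighbor of $c$. Let $R$ be the set of servers that have a directed path, possibly of length zero, to a server of load less than $k$. Then (ii) and the second half of (i) are immediate.

Suppose that some $s\in R$ has load at least $k+1$. Take a simple path from $s$ to a server $s'$ of load at most $k-1$, and move one client along each of its arcs. The load of $s$ falls by one, the load of $s'$ rises by one, and no other load changes. By strict convexity of $x^p$, this lowers the $p$-norm for every $1<p<\infty$, a contradiction. ◀

▶ **Corollary 4.** *An optimal assignment $O$ minimizes the $p$-norm for every $1\le p\le\infty$.*

**Proof.** Let $B$ be any assignment of the same clients, and write $x^+=\max\{x,0\}$. For $k\ge 1$ take $R$ from Lemma 3. By (ii), a client that $O$ assigns outside $R$ has no neighbor in $R$, so $B$ also assigns it outside $R$. With (i) this gives
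$$\sum_{s}(\mathrm{LOAD}_O(s)-k)^+=\sum_{s\notin R}(\mathrm{LOAD}_O(s)-k)\le\sum_{s\notin R}(\mathrm{LOAD}_B(s)-k)\le\sum_{s}(\mathrm{LOAD}_B(s)-k)^+ .$$
For $1\le p<\infty$ and integers $x\ge0$ we have $x^p=x+\sum_{k\ge1}a_k(x-k)^+$, where $a_k=(k+1)^p-2k^p+(k-1)^p\ge0$. Since $O$ and $B$ have the same total load, the claim follows for finite $p$. Letting $p\to\infty$ gives the remaining case. ◀

## 3 Online Matching with Reassignments

### Defining the algorithm

For every integer $k\ge2$ the algorithm keeps a $k$-feasible set $F_k$ of clients, initially empty. A *slot* is a pair $(s,k)$ with $s\in S$ and $k\ge2$. It holds at most one client and has a *price* $\pi(s,k)$, initially 0. The assignment $A$ sends the occupant of $(s,k)$ to $s$.

When a client $c$ arrives, the algorithm performs two steps.

1. **Choose a level.** For each $k\ge2$, add $c$ to $F_k$ if $F_k\cup\{c\}$ is $k$-feasible. Otherwise say that $k$ *rejects* $c$. The *level* $\ell(c)$ is the largest $k$ that rejects $c$, or 1 if there is none. Put
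$$W(c)=\{\ell(c)+1,\dots,3\ell(c)+1\}.$$
The slots *allowed* for $c$, now and later, are those in $N(c)\times W(c)$.

2. **Run the auction.** While some client has no slot, it makes a *bid*: it takes a cheapest slot allowed for it, evicts the occupant if there is one, and raises the price of that slot by 1.

Step 1 moves no client. At time $t$ we have $F_k=C_t$ for all $k\ge \max\{2,t\}$, so the level is well defined and at most $t$. The definition of the level also gives
$$c\in F_k\quad\text{for every }k\in W(c).\tag{1}$$

The analysis consists of two lemmas, one for the loads and one for the reassignments. We derive the theorem from them and prove them afterwards.

▶ **Lemma 5.** *Let $O$ be an optimal assignment of a set of clients that contains $c$ and all earlier clients. Then $\ell(c)\le\max\{1,\mathrm{LOAD}_O(s)\}$ for every $s\in N(c)$.*

▶ **Lemma 6.** *The first $t$ arrivals cause at most $13t$ bids. In particular, Step 2 always terminates.*

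**Proof of Theorem 2.** (a) Every reassignment is a bid, and the first bids of the $t$ clients are not reassignments. By Lemma 6 there are at most $12t$ other bids.

(b) Let $L=\max\{1,\mathrm{LOAD}_O(s)\}$. By Lemma 5, every client that $A$ assigns to $s$ has level at most $L$. It therefore occupies one of the $3L$ slots $(s,2),\dots,(s,3L+1)$.

(c) Let $\mathrm{OPT}_t$ be an optimal assignment that agrees with $A$ on as many clients as possible. Suppose that $A(c)=s$ for a server $s$ that is idle in $\mathrm{OPT}_t$. Moving $c$ to $s$ in $\mathrm{OPT}_t$ replaces two loads $a\ge1$ and $0$ by $a-1$ and $1$. This increases no $p$-norm and increases the agreement with $A$, a contradiction. So the servers that are idle in $\mathrm{OPT}_t$ are idle in $A$, and (b) covers all others.

The competitive ratio follows from (c) and Corollary 4. The running time is polynomial, since step $t$ consists of at most $t$ maximum-flow computations and at most $13t$ bids, each choosing among $O(t|S|)$ slots. ◀

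**Proof of Lemma 5.** Suppose instead that $k=\ell(c)\ge2$ and $\mathrm{LOAD}_O(s)<k$. Take $R$ from Lemma 3, and note that $s\in R$. Let $F$ be the set $F_k$ just before $c$ arrived, and let $B$ be an assignment of $F$ with loads at most $k$.

Assign a client of $F\cup\{c\}$ according to $O$ if it has a neighbor in $R$, as $c$ does, and according to $B$ otherwise. Clients of the first kind go into $R$, where the loads of $O$ are at most $k$. Clients of the second kind go outside $R$, and the loads of $B$ are at most $k$. Thus $F\cup\{c\}$ is $k$-feasible, although $k$ rejected $c$. ◀

**Proof of Lemma 6.** Let $h(\ell)=\sum_{k=\ell+1}^{3\ell+1}1/k$. Then $h(1)=\frac12+\frac13+\frac14=\frac{13}{12}$, and $h(\ell+1)-h(\ell)=\frac1{3\ell+2}+\frac1{3\ell+4}-\frac2{3\ell+3}>0$ by convexity of $1/x$. Hence every client $c$ satisfies
$$\sum_{k\in W(c)}\frac1k\ \ge\ \frac{13}{12}.\tag{2}$$

Stop the algorithm just after any bid caused by the first $t$ arrivals. Let $P$ be the sum of all prices, which equals the number of bids so far. Let $X\subseteq C_t$ be the set of clients that hold a slot, and let $\pi_c\ge1$ be the price of the slot held by $c\in X$. A slot that has received a bid is never empty again, so $P=\sum_{c\in X}\pi_c$.

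When $c\in X$ last bid, its slot was a cheapest allowed one. Its price was then $\pi_c-1$, because a later bid on that slot would have evicted $c$. Prices never fall, so
$$\pi_c-1\le\pi(s,k)\quad\text{for every slot }(s,k)\text{ allowed for }c.\tag{3}$$

For each $k\ge2$ fix an assignment $B_k$ of the current set $F_k$ with loads at most $k$. By (1), for $k\in W(c)$ the slot $(B_k(c),k)$ is defined, and it is allowed for $c$. Using (2) and then (3),
$$\frac{13}{12}\,(P-|X|)\ \le\ \sum_{c\in X}\sum_{k\in W(c)}\frac{\pi_c-1}{k}\ \le\ \sum_{c\in X}\sum_{k\in W(c)}\frac{\pi(B_k(c),k)}{k}\ \le\ P .$$
The last inequality holds because $B_k$ sends at most $k$ clients to any server $s$, so the term $\pi(s,k)/k$ occurs at most $k$ times. Rearranging gives $P\le13|X|\le13t$. ◀

▶ **Remark 7.** One can also compare $A$ with optimal assignments $O_t$ of $C_t$ that are maintained online, starting from the empty assignment $O_0$. Assume that no load decreases from $O_{t-1}$ to $O_t$, and that $O_t$ puts the new client on a neighbor idle in $O_{t-1}$ whenever there is one. Assign each such client permanently to that neighbor, and run the algorithm on the remaining clients only.

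Each server receives at most one permanent client, and a server that is idle in $O_t$ receives no client at all. Lemma 5 still applies, since it allows $O$ to assign additional clients. So for a server of load $L\ge1$ in $O_t$, the proof of (b) gives $\mathrm{LOAD}_A(s)\le3L+1$. Hence $\mathrm{LOAD}_A(s)\le4\cdot\mathrm{LOAD}_{O_t}(s)$ for all $s$ and $t$, again with at most $12t$ reassignments.
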